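# Black-Box Importance Sampling for Event Timing Models with Monotone Aggregate Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors in the exponent, the worst-case cost of estimating the tail of the event count of a self-exciting system known only through a simulator. The system has $n$ heterogeneous components with independent noise. They interact through the event counts of $d$ disjoint groups, recorded at polynomially many dates. We assume that larger counts never delay an event, and that each component fails at the first date with at least inverse-polynomial probability. No continuity, Markov property or large deviations principle is assumed. We construct an unbiased importance sampling estimator with relative variance $\exp(O(d^{2/3}n^{1/3}\log^3 n))$ at all thresholds simultaneously. We also prove that every algorithm needs $\exp(\Omega(d^{2/3}n^{1/3}))$ simulator calls in the worst case. For exponentially rare events, the estimator is asymptotically optimal when $d=o(n/\log^3 n)$. Under a regularity condition, the upper bound extends to continuous time with additional logarithmic factors.

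## 1 Introduction

This paper asks how much work it takes to estimate the probability of many events in a self-exciting system for which no formulas are available. The question arises wherever one event makes others more likely. A default weakens the surviving firms of a credit portfolio, a failure shifts load to the remaining parts of a machine, and an infection puts the rest of a population at risk. The quantity of interest is the probability that a given fraction of $n$ components fail by a fixed horizon. It is often exponentially small in $n$, and plain Monte Carlo then needs exponentially many trials.

Giesecke & Shkolnik (2011) proposed an importance sampling (IS) scheme that needs no transform and can be run for an arbitrary intensity model. Its guarantee of asymptotic optimality rests on a strong concentration hypothesis. We show that no scheme that multiplies all intensities by a common process is asymptotically optimal in a simple example with two classes of independent components. This raises the question of whether one scheme can be both general and provably efficient.

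We show that it can, provided that contagion is monotone and passes through aggregate counts. Each component has its own independent noise, and responds to the past failure counts of $d$ groups. The response may be discontinuous, may depend on the whole history, and may differ across components. We require that larger counts never delay a failure, and that each component can fail at the first date. The algorithm sees the model only by testing single components against hypothetical count paths.

Suppose the groups are disjoint, the number of dates is polynomial in $n$, and first-date failure probabilities are at least inverse-polynomial. We prove that the worst-case number of simulator calls needed to estimate the tail within a factor of two lies between

$$\exp\big(\Omega(d^{2/3}n^{1/3})\big)\quad\text{and}\quad \exp\big(O(d^{2/3}n^{1/3}\log^3 n)\big). \tag{1}$$

The upper bound comes from an unbiased IS estimator whose sampling distribution does not depend on the threshold. When contagion acts through the total count, its cost is $\exp(n^{1/3+o(1)})$, however small the probability is. The lower bound rules out bounded relative error at polynomial cost in this generality. It also shows that exponential cost is unavoidable in the worst case when $d$ is proportional to $n$.

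The importance measure is a mixture of exponential twists. Each twist is adapted to a *plan*, which is a guess of the count path. Given a plan, the components are independent and easy to twist. The difficulty is that there are too many plans, and that a slightly wrong plan may produce a very different response. We describe a plan by a short list of corrections to a prediction, and improve the prediction over several rounds. Informally, an error of $\delta$ in a plan can be offset by forcing $\delta$ failures in each group, at a cost of about $d\delta$ in log-probability. Tracking the random fluctuations to precision $\delta$ takes about $n/\delta^2$ corrections. Balancing the two gives the exponent in (1).

The upper bound also covers overlapping groups, and hence weighted losses. Under a regularity condition it covers continuous-time intensity models without discretization bias. Common risk factors are handled by conditioning and are not twisted. Our constants are large, so the results concern complexity as $n$ grows. We make no claim about performance on portfolios of moderate size.

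After a review of earlier work, Section 2 sets up the model. Section 3 treats twists of the total intensity. Section 4 constructs the mixture, and Section 5 bounds its likelihood ratio. Section 6 gives the algorithm and Section 7 the lower bound. Section 8 treats continuous time, and Section 9 concludes. The Appendix contains the proofs.

### 1.1 Related literature

Provably efficient schemes for event timing models have relied on analytical structure. Bassamboo & Jain (2006) treat doubly-stochastic models, which have no contagion. Deng, Giesecke & Lai (2012) use a Markov chain that mimics the point process, and its rates are conditional expectations that must be computed first. Zhang, Blanchet, Giesecke & Glynn (2015) and Karim, Laeven & Mandjes (2022) use the transforms of affine and Hawkes processes, in regimes other than a growing number of components.

Djehiche, Hult & Nyquist (2016) apply the subsolution method of Dupuis & Wang (2007) to a multi-group version of the contagion model of Carmona & Crépey (2010). They prove asymptotic optimality when the groups have equal intensities, and report that the potential needed for unequal intensities is not known to them. Section 8 covers that case. Fontanari (2026) applies IS to a threshold model of contagion, using the solution of an entropy minimization problem.

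A second literature studies black-box simulation. Arief et al. (2021) learn inner and outer approximations of a monotone rare-event set, and certify estimates of bounds on its probability. Deo & Murthy (2021) exploit the similarity between tails at different levels. We estimate the probability itself as the dimension grows, and assume no similarity across levels.

Several of our tools have earlier sources. Mixtures of twists go back to Sadowsky & Bucklew (1990); see also Chan & Lai (2007). Covering a rare event by few product measures is a theme of nonlinear large deviations (Chatterjee & Dembo 2016, Eldan 2018), where it follows from conditions on a gradient. Planting a small structure to bound an upper tail from below is central to Harel, Mousset & Samotij (2022). Trading description length against likelihood is the principle of Rissanen (1978). The argument that a poor prediction yields an improving test resembles that of Frieze & Kannan (1999). Our small-ball estimate adapts the self-balancing walk of Alweiss, Liu & Sawhney (2021), and their use of dyadic intervals, to asymmetric increments. Assigning each outcome to one mixture component is the device of Karp, Luby & Madras (1989).

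## 2 Self-exciting systems and importance sampling

There are $n$ components and $d\le n$ nonempty groups $G_1,\dots,G_d\subset\{1,\dots,n\}$, of sizes $n_1,\dots,n_d$. Each component belongs to at least one and at most $w$ groups. Failures are recorded at dates $1,\dots,H$.

An *array* is a real vector $x=(x^r_j)$, indexed by groups $r$ and dates $j$. Inequalities between arrays are entrywise. A *count path* is an integer array that is nondecreasing in $j$ and satisfies $0\le x^r_j\le n_r$.

Component $i$ carries a noise variable $\omega_i$ with values in an arbitrary measurable space. Under $\mathbb P$, the coordinates of $\omega=(\omega_1,\dots,\omega_n)$ are independent. A measurable map $\tau^i(\omega_i,x)\in\{1,\dots,H,\infty\}$ gives the date at which component $i$ fails when exposed to the count path $x$. The following assumption is in force in Sections 4–7.

**Assumption 2.1.** *For every component $i$:*

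*(a) Whether $\tau^i(\omega_i,x)\le j$ depends on $x$ only through $x_1,\dots,x_{j-1}$.*

*(b) If $x\le x'$, then $\tau^i(\omega_i,x')\le\tau^i(\omega_i,x)$.*

*(c) The event $\{\tau^i=1\}$, which by (a) does not involve $x$, has probability at least $\rho>0$.*

For example, $\omega_i$ may consist of an idiosyncratic risk factor and an exponential threshold. The component then fails when its cumulative hazard reaches the threshold, as in Sellke (1983). Condition (b) holds if earlier failures never lower the cumulative hazard. This allows their effect on the intensity to decay.

The *response* of the system to $x$ is the count path

$$\Gamma^r_j(\omega,x)\triangleq\sum_{i\in G_r}\mathbb 1\big(\tau^i(\omega_i,x)\le j\big). \tag{2}$$

The realized count path $X=X(\omega)$ is the solution of $X=\Gamma(\omega,X)$, which (a) determines date by date. We suppose that the total count $C$ is a sum of some of the group counts. This is so if the groups are disjoint or if one group contains every component.

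An event is *increasing* if it has the form $\{X\in\mathcal A\}$, where $\mathcal A$ is a nonempty set of count paths that is closed under moving upward. The main example is $\xi_n\triangleq\{C_H\ge\mu n\}$ for $\mu\in(0,1)$. Write $y_n\triangleq\mathbb P(\xi_n)$. When $y_n\to0$, an unbiased estimator $Y_n$ is *asymptotically optimal* if

$$\lim_{n\to\infty}\frac{\log \mathbb E(Y_n^2)}{\log y_n}=2. \tag{3}$$

Moments of an estimator always refer to the distribution under which it is sampled.

A *simulator call* either draws a copy of some $\omega_i$, or evaluates $\tau^i(\omega_i,x)$ for a stored $\omega_i$ and a chosen count path $x$. Our bounds are stated in terms of

$$\lambda\triangleq\log\frac{8n(H+1)}{\rho},\qquad L\triangleq d\lambda,\qquad D\triangleq(dw)^{2/3}n^{1/3}\lambda^{5/3}+dw\lambda^3. \tag{4}$$

The letter $K$ denotes absolute constants.

## 3 Twisting the total intensity

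In continuous time, let $p^i$ be the intensity of component $i$. Let $S_k$ be the time of the $k$th failure and $I_k$ the component that fails then. The measures $\mathbb Q$ of Giesecke & Shkolnik (2011) multiply all the $p^i$ by one process. They therefore satisfy

$$\mathbb Q(I_k=i\mid\mathcal F_{S_k-})=\frac{p^i(S_k-)}{\sum_l p^l(S_k-)},\qquad k\le\lceil\mu n\rceil. \tag{5}$$

Their Remark 4.2 suggests that this suffices because the rare event involves only the total count. However, conditioning on a large count also changes which components fail.

**Proposition 3.1.** *Let $n$ be even and the components independent, half with constant intensity $1$ and half with constant intensity $2$. Let $\xi_n=\{C_T\ge\mu n\}$, where $1-(e^{-T}+e^{-2T})/2<\mu<1$. There is $\varepsilon>0$ such that, for large $n$, every IS estimator $(d\mathbb P/d\mathbb Q)\mathbb 1(\xi_n)$ satisfying (5) has second moment at least $e^{\varepsilon n}y_n^2$. In particular, (3) fails.*

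A general scheme must therefore treat the components differently.

## 4 A mixture of twists

Extend $\tau^i$ and $\Gamma$ to all arrays by replacing $x$ with the count path

$$[x]^r_j\triangleq\min\Big\{n_r,\ \max\big(0,\lfloor x^r_1\rfloor,\dots,\lfloor x^r_j\rfloor\big)\Big\}.$$

This preserves (a) and (b). Put $\pi(x)\triangleq\mathbb P(X\ge[x])$. Thus $\pi(X(\omega))$ is the probability of an outcome at least as severe as $\omega$. It is at most $\mathbb P(A)$ for every increasing event $A$ that contains $\omega$.

We measure the quality of a measure $\mathbb Q$ at $\omega$ by its *regret*

$$\operatorname{Reg}(\mathbb Q,\omega)\triangleq\log\frac{d\mathbb P}{d\mathbb Q}(\omega)-\log\pi(X(\omega)). \tag{6}$$

All densities below are explicit positive functions, so (6) is defined at every $\omega$. We seek a small family of measures such that each $\omega$ has small regret under some member.

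### 4.1 Twisting along a plan

For a fixed array $x$, the response $\Gamma(\cdot,x)$ is a sum of $n$ independent terms. Let $\Psi_x(\theta)\triangleq\log\mathbb E\exp\langle\theta,\Gamma(\cdot,x)\rangle$ and

$$I(x)\triangleq\max\big\{\langle\theta,x\rangle-\Psi_x(\theta):\ \theta\ge0,\ \|\theta\|_1\le2L\big\}. \tag{7}$$

Fix a rule that selects a feasible $\theta(x)$ with objective value at least $I(x)-1$. Define the product measure $\mathbb P^x$ by

$$\frac{d\mathbb P^x}{d\mathbb P}(\omega)=\exp\Big(\langle\theta(x),\Gamma(\omega,x)\rangle-\Psi_x(\theta(x))\Big). \tag{8}$$

This measure has small regret at any outcome whose response to $x$ lies just below $x$.

**Proposition 4.1.** *If $\Gamma(\omega,x)\le x\le\Gamma(\omega,x)+2\delta$, then $\operatorname{Reg}(\mathbb P^x,\omega)\le4L\delta+100D$.*

The hypothesis does not require $x$ to be close to $X(\omega)$. This is why no continuity is needed.

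### 4.2 Describing a plan

Fix a product measure $\mathbb Q$, a precision $\delta>0$ and an integer budget $k\ge1$. The response predicted by $\mathbb Q$ is $m(x)\triangleq\mathbb E_{\mathbb Q}\Gamma(\cdot,x)$.

A *hint* is a triple $(j,r,\pm1)$. A list of hints defines an array $h$, where $h^r_j$ is the sum of the signs of the hints for group $r$ at dates up to $j$. Set $h_0=0$. The *plan* of the list is the array that solves

$$x^r_j=m^r_j(x)+\delta(h^r_j+1). \tag{9}$$

By (a), this is a forward recursion.

Given an outcome $\omega$, we write hints as follows. At date $j$, the values $x_1,\dots,x_{j-1}$ are known, and hence so is the prediction error $e_j\triangleq\Gamma_j(\omega,x)-m_j(x)$. For each $r$ in turn, while $|e^r_j-\delta h^r_j|\ge\delta$, append the hint $(j,r,\operatorname{sign}(e^r_j-\delta h^r_j))$ and update $h$. Then compute $x_j$ from (9) and move to the next date. Stop at once if the list reaches length $k$.

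A list that exhausts the budget shows where $\mathbb Q$ predicts badly, and we use it to twist $\mathbb Q$. For any list, let $s^r(j)$ be the sign of the first jump of $h^r$ at a date $\ge j$. Set $s^r(j)=0$ if there is no such jump or $j=\infty$. With $x$ the plan of the list, define the product measure $\mathbb Q^h$ by

$$\frac{d\mathbb Q^h}{d\mathbb Q}\propto\exp\Big(\frac{k\delta}{nw^2}F\Big),\qquad F(\omega')\triangleq\sum_{r}\sum_{i\in G_r}s^r\big(\tau^i(\omega'_i,x)\big). \tag{10}$$

**Proposition 4.2.** *Let $h$ and $x$ be given by the list written for $\omega$.*

*(i) If the list has fewer than $k$ hints, then $\Gamma(\omega,x)\le x\le\Gamma(\omega,x)+2\delta$.*

*(ii) If it has $k$ hints, then $\operatorname{Reg}(\mathbb Q^h,\omega)\le\operatorname{Reg}(\mathbb Q,\omega)-k^2\delta^2/(2nw^2)$.*

### 4.3 The importance measure

We apply these two alternatives in rounds, each of which at least halves a bound on the regret. Let $t_*$ be the least nonnegative integer with $200\cdot2^{t_*}D\ge n\lambda$. Put

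$$R_t\triangleq200\cdot2^{t_*-t}D,\qquad\delta_t\triangleq\frac{R_t}{16L},\qquad k_t\triangleq\Big\lceil\frac{w\sqrt{2nR_t}}{\delta_t}\Big\rceil. \tag{11}$$

A *code* consists of blocks $t=0,\dots,t_*-1$. Block $t$ has $k_t$ symbols, each a hint or a blank. Let $\mathcal C$ be the set of all codes.

A code $c$ determines a product measure $\mathbb Q_c$. Start with $\mathbb Q=\mathbb P$ and process the blocks in order:

1. Form $h$ and the plan $x$ from the hints in block $t$, using the current $\mathbb Q$ and $(\delta,k)=(\delta_t,k_t)$.
2. If the block contains a blank, replace $\mathbb Q$ by $\mathbb P^x$ and continue. Otherwise replace $\mathbb Q$ by $\mathbb Q^h$ and stop.

The final measure is $\mathbb Q_c$.

Conversely, an outcome $\omega$ determines a code $c(\omega)$. Run the same rounds, fill each block with the hints written for $\omega$ under the current measure, and leave all unused positions blank.

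Our importance measure is the uniform mixture $\bar{\mathbb Q}\triangleq|\mathcal C|^{-1}\sum_{c}\mathbb Q_c$.

## 5 The efficiency bound

The measure $\bar{\mathbb Q}$ was defined without reference to a rare event. The main theorem shows that it serves all increasing events at once.

**Theorem 5.1.** *Under Assumption 2.1, $|\mathcal C|\le e^{5D}$ and, for every $\omega$,*

$$\frac{d\mathbb P}{d\bar{\mathbb Q}}(\omega)\le|\mathcal C|\,\frac{d\mathbb P}{d\mathbb Q_{c(\omega)}}(\omega)\le e^{205D}\,\pi(X(\omega)). \tag{12}$$

*Hence, for every increasing event $A$, the IS estimator $Y=(d\mathbb P/d\bar{\mathbb Q})\mathbb 1(A)$ is unbiased and satisfies $Y\le e^{205D}\,\mathbb P(A)$.*

The bound is pointwise, so it controls every moment of $Y$. In particular, (3) holds whenever $D=o(\log(1/y_n))$.

**Remark 5.2.** Let $\varphi\ge0$ be a nondecreasing function of the count path, such as a tranche loss. Then $\varphi(x)\pi(x)\le\mathbb E\varphi(X)$. So the estimator $(d\mathbb P/d\bar{\mathbb Q})\varphi(X)$ never exceeds $e^{205D}$ times its mean.

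## 6 IS algorithm

The measures $\mathbb Q_c$ involve expectations over single components. We avoid computing them by applying the construction to an empirical model. Let $A$ be any event whose indicator can be evaluated. With $M\triangleq\lceil3n\lambda/\rho\rceil$, one replication runs as follows.

1. Draw $M$ independent copies of each $\omega_i$. Let $\hat{\mathbb P}$ be the product of the $n$ empirical distributions.
2. If some component has no copy that fails at date 1, draw $\omega$ from $\hat{\mathbb P}$ and return $Y=\mathbb 1(\omega\in A)$.
3. Otherwise apply Section 4 to $\hat{\mathbb P}$, with $1/M$ in place of $\rho$. Draw a uniform code $c$, compute $\mathbb Q_c$, and draw $\omega$ from it.
4. Compute $c(\omega)$ and return

$$Y=|\mathcal C|\,\frac{d\hat{\mathbb P}}{d\mathbb Q_c}(\omega)\,\mathbb 1\big(c(\omega)=c\big)\,\mathbb 1(\omega\in A). \tag{13}$$

The test $c(\omega)=c$ removes the need to sum over the mixture.

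**Theorem 6.1.** *Under Assumption 2.1, $Y$ is unbiased for $\mathbb P(A)$. For every increasing event $A^+$,*

$$\mathbb E(Y^2)\le e^{KD}\big(\mathbb P(A^+)^2+\mathbb P(A\setminus A^+)\big). \tag{14}$$

*In particular, $\mathbb E(Y^2)\le e^{KD}\,\mathbb P(A)^2$ if $A$ is increasing. A replication uses one evaluation of $\mathbb 1(A)$, $O(n^2H\lambda^2/\rho)$ simulator calls, and a number of real arithmetic operations polynomial in $n$, $H$ and $1/\rho$.*

By Chebyshev's inequality, $\lceil 3e^{KD}/\varepsilon^2\rceil$ replications estimate the probability of an increasing event to relative error $\varepsilon$, with probability at least $2/3$. The same replications serve all thresholds $\mu$. Substituting (4) gives the following.

**Corollary 6.2.** *Suppose Assumption 2.1 holds with $H$ and $1/\rho$ polynomial in $n$. Then a replication has polynomial cost. For disjoint groups, the relative variance is $\exp(O(d^{2/3}n^{1/3}\log^3n))$. If $y_n$ decays at least exponentially and $dw=o(n/\log^3n)$, the estimator of $y_n$ is asymptotically optimal.*

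## 7 The optimal cost

No other use of the simulator improves the exponent by more than logarithmic factors. This includes splitting, resampling and adaptive IS.

**Theorem 7.1.** *Fix $\mu\in(0,1)$. There is $c_0>0$ such that the following holds for all large $n$ and all $1\le d\le n$. There is a finite family of models satisfying Assumption 2.1, with $d$ disjoint groups, $H\le n$, $\rho=n^{-2}$ and $y_n\le e^{-c_0n}$. Any randomized algorithm that estimates $y_n$ within a factor of $2$, with probability at least $2/3$ in each of these models, makes at least $\exp(c_0d^{2/3}n^{1/3})$ simulator calls in the worst case.*

The proof divides each group into about $(n/d)^{1/3}$ batches, and reads one bit from the fluctuation of each batch. A hidden set of bits triggers the contagion. Together with Corollary 6.2, the theorem proves (1).

**Remark 7.2.** Monotonicity cannot be dropped. Without Assumption 2.1(b), exponentially many calls are needed even for $d=1$. We verify this after the proof of Theorem 7.1.

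## 8 Continuous time

Count paths are now right-continuous step functions on $[0,T]$, set to zero at negative times. Component $i$ has exogenous noise $V_i$ and a standard exponential threshold $E_i$, and all these variables are independent. Its cumulative hazard $\Lambda^i_t(V_i,x)$ starts at zero, is continuous and nondecreasing in $t$, and depends on $x$ only through its values on $[0,t)$. The component fails when $\Lambda^i_t(V_i,X)$ reaches $E_i$. This defines $X$ one failure at a time. Let $\xi_n=\{C_T\ge\mu n\}$ and $y_n=\mathbb P(\xi_n)$.

**Assumption 8.1.** *Each $\Lambda^i_t(V_i,x)$ is nondecreasing in $x$. There are a constant $B\ge\max(T,1/T)$ and an event $\mathcal G$, determined by $(V_i)$, with $\mathbb P(\mathcal G^c)\le y_n^2$. On $\mathcal G$, for all $i$, $x$, $t\le T$ and $s\le1/B$,*

$$\Lambda^i_s(V_i,x)\ge s/B,\qquad\Lambda^i_t\big(V_i,x(\cdot-s)\big)\ge\Lambda^i_t(V_i,x)-Bs. \tag{15}$$

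The first inequality keeps the initial hazard away from zero. The second limits the effect of a short delay. The constant $B$ may grow with $n$, and the algorithm never has to test for $\mathcal G$.

We build the importance measure from a discrete-time model that dominates the true one on $\mathcal G$. We then evaluate the true event in (13), so the grid causes no bias.

**Theorem 8.2.** *Under Assumption 8.1, there is an unbiased estimator $Y_n$ of $y_n$ with $\mathbb E(Y_n^2)\le e^{KD}y_n^2$, where $D$ is given by (4) with $\lambda$ replaced by $\lambda'=\log(2n)\log(2nB)$. A replication uses at most $e^{K\lambda'}$ draws of component noise and evaluations of the $\Lambda^i$, and one run of the continuous-time model.*

If $B$ is polynomial in $n$ and $d,w=O(\log n)$, then $D=n^{1/3}(\log n)^{O(1)}$.

**Example 8.3 (Markov chains).** Let component $i$ have hazard $f^i(t,X_t)$, nondecreasing in $X_t$, with $1/B\le f^i\le B/(wn)$. A count path has at most $wn$ jumps, so a delay of $s$ changes it on a set of times of measure at most $wns$. Thus (15) holds surely. This includes the hazards $a_i\exp(bC_t/n)$ of Djehiche et al. (2016), with $b\ge0$ and arbitrary $a_i$ in a fixed compact subset of $(0,\infty)$. The estimator is asymptotically optimal whenever $y_n$ decays exponentially.

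**Example 8.4 (Jump-diffusion intensities).** Giesecke & Shkolnik (2011) test their scheme on a model of Giesecke, Kim & Zhu (2011). The hazard of component $i$ is a nonnegative multiple of an exogenous common factor $\nu^0\ge 0$, plus a process

$$d\nu^i=\kappa^i(\bar\nu^i-\nu^i)\,dt+\sigma^i\sqrt{\nu^i}\,dW^i+\delta^i\,dJ.$$

Here $J$ jumps by $\Delta^l$ when component $l$ fails. Suppose $\kappa^i,\bar\nu^i,\sigma^i,\nu^i_0$ lie in a fixed compact subset of $(0,\infty)$ and the $\delta^i\ge0$ are bounded. Suppose also that the $\Delta^l\in[0,1]$ are integer multiples of $n^{-a}$ for a fixed $a$.

Form one group for each binary digit of the integers $n^a\Delta^l$, and one containing all components. Then $J$ is a nonnegative combination of group counts, and $d,w=O(\log n)$.

By the branching property, $\nu^i$ can be realized as a square-root diffusion without jumps plus independent diffusions $dZ=-\kappa^iZ\,dt+\sigma^i\sqrt Z\,dW$. One such $Z$ is started, from a bounded value, at each jump of each digit group. Include all these processes in $V_i$. A jump at time $u$ adds $\int_0^{(t-u)^+}Z_v\,dv$ to $\Lambda^i_t$, so $\Lambda^i_t$ is nondecreasing in $x$.

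The process $\exp(2\kappa^iZ/(\sigma^i)^2)$ is a positive local martingale, so $\mathbb P(\sup Z>n^2)=e^{-\Omega(n^2)}$. By the exponential martingale inequality, the diffusion without jumps stays above $\nu^i_0/2$ on $[0,n^{-2}]$ except with probability $e^{-\Omega(n^2)}$. It follows that $\mathbb P(\xi_n\mid\nu^0)\ge e^{-O(n\log n)}$. Hence, for large $n$, Assumption 8.1 holds conditionally on $\nu^0$, with a polynomial $B$ that does not depend on $\nu^0$.

Drawing $\nu^0$ from its own law and then applying Theorem 8.2 gives

$$\mathbb E(Y_n^2)\le\exp\big(n^{1/3}(\log n)^{O(1)}\big)\ \mathbb E\big(\mathbb P(\xi_n\mid\nu^0)^2\big).$$

By the conditional Jensen inequality, the last expectation is a lower bound on the second moment for every change of measure that preserves the law of $\nu^0$. This includes the intensity twists of Giesecke & Shkolnik (2011). We do not claim (3) when the rarity is driven by the common factor.

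## 9 Conclusion

For systems with independent component noise and a small chance of immediate failure, monotone contagion through a few aggregate counts suffices for asymptotically optimal simulation of exponentially rare events. Neither a transform nor a limiting model is needed. For $d$ disjoint groups and polynomially many dates, the logarithm of the worst-case cost is of order $d^{2/3}n^{1/3}$, up to logarithmic factors. It remains open to find the exact logarithmic factor, to twist a general common factor, and to obtain constants small enough for practice.

## A Proofs

*Proof of Proposition 3.1.* Let $v_n$ be the fraction of the intensity-1 components that appear among $I_1,\dots,I_{\lceil\mu n\rceil}$. The right side of (5) depends only on $I_1,\dots,I_{k-1}$, so $v_n$ has the same law under $\mathbb Q$ and $\mathbb P$.

Let $t>T$ solve $(1-e^{-t})+(1-e^{-2t})=2\mu$. Hoeffding's inequality, applied at times just before and after $t$, shows that $v_n\to1-e^{-t}$ in $\mathbb P$-probability, exponentially fast.

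Now condition on $\xi_n$. By Cramér's theorem, the fractions of the two classes that fail by $T$ converge in probability to the unique minimizer $(u_1,u_2)$ of their rate function on $\{u_1+u_2\ge2\mu\}$. The minimizer satisfies $u_1+u_2=2\mu$ and $u_l/(1-u_l)=z(e^{lT}-1)$ for a common $z$. In particular, $v_n\to u_1$ under the conditional law.

The ratio of the two odds at $(u_1,u_2)$ is $e^T+1$. At $(1-e^{-t},1-e^{-2t})$ it is $e^t+1$. The two pairs have equal sums, so $u_1\ne1-e^{-t}$.

Let $F_n$ be the event that $v_n$ lies in a small fixed neighborhood of $u_1$. Then $\mathbb P(F_n\mid\xi_n)\to1$, while $\mathbb Q(F_n)=\mathbb P(F_n)$ decays exponentially. By Cauchy–Schwarz, the second moment is at least $\mathbb P(\xi_n\cap F_n)^2/\mathbb Q(F_n)$, which gives the bound. Since $y_n\ge(1-e^{-T})^n$, condition (3) fails. □

The proof of Proposition 4.1 uses three lemmas.

**Lemma A.1.** *Let $x$ be a count path. If $x\ge\Gamma(\omega,x)$, then $x\ge X(\omega)$. If $x\le\Gamma(\omega,x)$, then $x\le X(\omega)$.*

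*Proof.* For the first claim, suppose $x\ge X$ at all dates before $j$. Then $x\vee X$ agrees with $x$ at those dates. By (a) and (b),

$$x_j\ge\Gamma_j(\omega,x)=\Gamma_j(\omega,x\vee X)\ge\Gamma_j(\omega,X)=X_j.$$

The second claim follows in the same way, using $x\wedge X$. □

For $S\subset\{1,\dots,n\}$, let $\Gamma^S$ and $X^S$ refer to the system in which the components of $S$ are forced to fail at date 1. Lemma A.1 for that system gives $X^S\ge X$. The path $X^S$ is independent of $(\omega_i)_{i\in S}$, and it equals $X$ when all of $S$ fail at date 1. Hence, for every set $\mathcal A$ of count paths,

$$\mathbb P(X^S\in\mathcal A)\le\rho^{-|S|}\,\mathbb P(X\in\mathcal A). \tag{16}$$

**Lemma A.2.** *For every array $x$ and integer $s\ge0$, we have $\mathbb P\big(\Gamma(\cdot,x)\ge x-s\big)\le e^{Ls}\pi(x)$.*

*Proof.* Suppose $\Gamma(\omega,x)\ge x-s$. From each group $G_r$, take the $\min(s,n_r)$ components with the largest values of $\tau^i(\omega_i,x)$. Let $S$ be the union of these sets.

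At any date, either none of the components taken from $G_r$ has failed, or all other members of $G_r$ have. In both cases

$$\Gamma^{S,r}_j(\omega,x)\ge\min\{n_r,\Gamma^r_j(\omega,x)+s\}\ge\min\{n_r,x^r_j\}.$$

Since $\Gamma^S(\omega,x)=\Gamma^S(\omega,[x])$ is a count path, it dominates $[x]$. Lemma A.1 gives $X^S(\omega)\ge[x]$.

There are at most $(n+1)^{ds}$ sets of size at most $ds$. A union bound and (16) give the factor $((n+1)/\rho)^{ds}\le e^{Ls}$. □

**Lemma A.3.** *Let $\sigma_1,\dots,\sigma_n$ be independent variables in $\{1,\dots,H,\infty\}$ under a measure $P$. Put $W^r_j=\sum_{i\in G_r}\big(\mathbb 1(\sigma_i\le j)-P(\sigma_i\le j)\big)$. For every $\gamma\ge64w\lambda^2$,*

$$P\big(\|W\|_\infty\le3\lambda\sqrt\gamma\big)\ge\tfrac14\exp(-64nw\lambda/\gamma).$$

*Proof.* The dyadic intervals covering $\{1,\dots,H\}$ have $\lceil\log_2H\rceil+1\le2\lambda$ levels. Let $\phi_i$ be the indicator vector of the pairs $(r,I)$ such that $i\in G_r$ and $\sigma_i$ lies in the dyadic interval $I$. Put $v_i=\phi_i-E\phi_i$ and $\Sigma_i=v_1+\dots+v_i$.

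Each $v_i$ takes at most $H+1$ values. As $\phi_i\ge0$, we have $\|v_i\|^2\le\|\phi_i\|^2+\|E\phi_i\|^2\le4w\lambda$. Splitting $\{1,\dots,j\}$ into dyadic intervals gives $W^r_j=\langle u,\Sigma_n\rangle$ for a fixed $u$ with $\|u\|^2\le2\lambda$.

We define a measure $\tilde P$ under which the walk is pulled toward zero. Let $\alpha_0=1$. Let $\alpha_i=1$ if $\alpha_{i-1}=1$ and $|\langle\Sigma_{i-1},v\rangle|\le\gamma/2$ for every possible value $v$ of $v_i$. Otherwise let $\alpha_i=0$. Given the past, draw $\sigma_i$ with density $1-\alpha_i\langle\Sigma_{i-1},v_i\rangle/\gamma$ relative to its original law. We claim that

$$\tilde E\big(\alpha_ie^{\langle u,\Sigma_i\rangle}\big)\le e^{\gamma\|u\|^2}\quad\text{for all }u\text{ and }i. \tag{17}$$

This is clear for $i=0$. For the induction step, put $\psi(u)=\log Ee^{\langle u,v_i\rangle}$ and $g=\nabla\psi(u)$. Convexity gives $\psi(u)\le\langle u,g\rangle$. Since $\nabla\psi(0)=0$, we have $g=Nu$ with $N=\int_0^1\nabla^2\psi(tu)\,dt$. This is an average of covariance matrices of $v_i$, so its eigenvalues lie in $[0,4w\lambda]$. Hence $\|g\|^2\le4w\lambda\langle u,g\rangle\le\gamma\langle u,g\rangle$. Therefore

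$$\begin{aligned}
\tilde E\big(\alpha_ie^{\langle u,\Sigma_i\rangle}\big)&=e^{\psi(u)}\,\tilde E\Big(\alpha_ie^{\langle u,\Sigma_{i-1}\rangle}\big(1-\langle\Sigma_{i-1},g\rangle/\gamma\big)\Big)\\
&\le e^{\psi(u)}\,\tilde E\big(\alpha_{i-1}e^{\langle u-g/\gamma,\Sigma_{i-1}\rangle}\big)\\
&\le\exp\big(\psi(u)+\gamma\|u\|^2-2\langle u,g\rangle+\|g\|^2/\gamma\big)\le e^{\gamma\|u\|^2}.
\end{aligned}$$

Markov's inequality applied to (17), followed by integration of the tail, gives

$$\tilde P\big(\alpha_i=1,\ |\langle u,\Sigma_i\rangle|>z\big)\le2e^{-z^2/(4\gamma\|u\|^2)},\qquad\tilde E\big(\alpha_i\langle u,\Sigma_i\rangle^2\big)\le8\gamma\|u\|^2. \tag{18}$$

By the first bound, $\tilde P(\alpha_n=0)\le2n(H+1)e^{-\gamma/(64w\lambda)}\le1/4$. Let $F=\{\|W\|_\infty\le3\lambda\sqrt\gamma\}$. The same bound gives $\tilde P(\alpha_n=1,F^c)\le2dHe^{-9\lambda/8}\le1/4$. Thus $\tilde P(F)\ge1/2$.

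A density $1+f$ has relative entropy at most $Ef^2$. The chain rule and the second bound in (18) then give $\operatorname{KL}(\tilde P\,\|\,P)\le32nw\lambda/\gamma$. The data-processing inequality gives $\tilde P(F)\log(1/P(F))\le\operatorname{KL}(\tilde P\,\|\,P)+\log2$, and the lemma follows. □

*Proof of Proposition 4.1.* We first show that, for every array $x$,

$$I(x)-1\ge-\log\pi(x)-100D. \tag{19}$$

Write $\Gamma=\Gamma(\cdot,x)$ and $U=\max_{j,r}(x^r_j-\Gamma^r_j)^+$. Splitting according to the value of $\lceil U\rceil$ and using Lemma A.2,

$$\mathbb Ee^{-2LU}\le\sum_{s\ge0}e^{-2L(s-1)}e^{Ls}\pi(x)\le2e^{2L}\pi(x). \tag{20}$$

Let $\theta^*$ attain the maximum in (7), and let $\mathbb P^*$ be the corresponding product measure. Put $m^*=\mathbb E^*\Gamma$ and $W=\Gamma-m^*$. The gradient of the objective at $\theta^*$ is $x-m^*$. First-order optimality therefore gives

$$\langle\theta^*,x-m^*\rangle=2L\max_{j,r}\big(x^r_j-m^{*r}_j\big)^+.$$

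The right side is at least $2LU-2L\|W\|_\infty$. Hence $\langle\theta^*,x-\Gamma\rangle-2LU\ge-4L\|W\|_\infty$. Changing measure and applying Lemma A.3 under $\mathbb P^*$,

$$\mathbb Ee^{-2LU}=e^{-I(x)}\,\mathbb E^*e^{\langle\theta^*,x-\Gamma\rangle-2LU}\ge\tfrac14\exp\Big(-I(x)-12d\lambda^2\sqrt\gamma-\frac{64nw\lambda}\gamma\Big). \tag{21}$$

Take $\gamma=(nw/(d\lambda))^{2/3}+64w\lambda^2$. Then

$$12d\lambda^2\sqrt\gamma+\frac{64nw\lambda}{\gamma}\le76\,d^{2/3}(nw)^{1/3}\lambda^{5/3}+96\,d\sqrt w\,\lambda^3\le96D.$$

Since $\lambda\ge\log16$, we also have $2L+\log8+1\le D$. Combining (20) and (21) proves (19).

Now let $\omega$ satisfy the hypothesis. From $x\ge\Gamma(\omega,x)$ we get $[x]\ge\Gamma(\omega,[x])$. Lemma A.1 gives $[x]\ge X(\omega)$, so $\pi(x)\le\pi(X(\omega))$. From $\Gamma(\omega,x)\ge x-2\delta$ and (8) we get

$$\log\frac{d\mathbb P^x}{d\mathbb P}(\omega)\ge I(x)-1-4L\delta\ge-\log\pi(X(\omega))-100D-4L\delta.\qquad\square$$

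*Proof of Proposition 4.2.* In case (i), all dates are processed and $|e-\delta h|<\delta$ entrywise. By (9), $x-\Gamma(\omega,x)=\delta-(e-\delta h)$, which proves the claim.

In case (ii), let $j_*$ be the date of the last hint. The plan of the list agrees with the values computed by the procedure at all dates before $j_*$. So the errors $e_j$ computed for $j\le j_*$ equal $\Gamma_j(\omega,x)-m_j(x)$ for this plan.

Just after a hint with sign $\epsilon$ is written at $(j,r)$, we have $\epsilon(e^r_j-\delta h^r_j)\ge0$. Thus all hints at one pair $(j,r)$ have the same sign, and the absolute jumps of $h$ sum to $k$.

Fix a group in which $h^r$ has a jump, and drop the index $r$. Let $j_1<\dots<j_p$ be the jump dates, with signs $\epsilon_1,\dots,\epsilon_p$. Put $j_0=0$, $e_0=0$ and $z_l=e_{j_l}-\delta h_{j_l}$. Then $z_0=0$ and $\epsilon_lz_l\ge0$ for $l\ge1$. The contribution of this group to $F(\omega)-\mathbb E_{\mathbb Q}F$ is

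$$\sum_{l=1}^p\epsilon_l(e_{j_l}-e_{j_{l-1}})=\delta\sum_{l=1}^p|h_{j_l}-h_{j_{l-1}}|+\sum_{l<p}(\epsilon_l-\epsilon_{l+1})z_l+\epsilon_pz_p.$$

Each $\epsilon_l-\epsilon_{l+1}$ equals $0$ or $2\epsilon_l$, so the last two terms are nonnegative. Summing over groups gives $F(\omega)-\mathbb E_{\mathbb Q}F\ge k\delta$.

Under $\mathbb Q$, the variable $F$ is a sum of $n$ independent terms in $[-w,w]$. With $\beta=k\delta/(nw^2)$, Hoeffding's lemma yields

$$\log\frac{d\mathbb Q^h}{d\mathbb Q}(\omega)\ge\beta k\delta-\frac{n\beta^2w^2}2=\frac{k^2\delta^2}{2nw^2}.\qquad\square$$

*Proof of Theorem 5.1.* Fix $\omega$ and follow the rounds that produce $c(\omega)$. We show that if round $t$ is reached, the current measure has regret at most $R_t$.

With probability at least $\rho^n$, every component fails at date 1. Thus $\operatorname{Reg}(\mathbb P,\omega)\le n\log(1/\rho)\le R_0$.

Suppose the claim holds at a round $t<t_*$, so that $R_t\ge400D$. If the block contains a blank, Propositions 4.1 and 4.2(i) bound the new regret by

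$$4L\delta_t+100D\le R_t/2=R_{t+1}.$$

If the block is full, Proposition 4.2(ii) bounds it by $R_t-k_t^2\delta_t^2/(2nw^2)\le0$, and the procedure stops. In either case the final measure has $\operatorname{Reg}(\mathbb Q_{c(\omega)},\omega)\le200D$.

It remains to count the codes. There are $2dH+1\le e^\lambda$ symbols. Since $D\ge\lambda$, we have $t_*\le\log_2n\le2\lambda$. Summing a geometric series,

$$\sum_{t<t_*}k_t\le t_*+\frac{16Lw}{1-2^{-1/2}}\sqrt{\frac{2n}{400D}}\le2\lambda+4dw\lambda\sqrt{n/D}.$$

By (4), $2\lambda^2\le D$ and $dw\lambda^2\sqrt n\le D^{3/2}$. Hence $\log|\mathcal C|\le5D$.

Since $\bar{\mathbb Q}\ge\mathbb Q_c/|\mathcal C|$ for each $c$, (12) follows. Finally, $\pi(X(\omega))\le\mathbb P(A)$ whenever $\omega$ lies in the increasing event $A$. □

*Proof of Theorem 6.1.* Condition on the copies drawn in Step 1. The mean of (13) is $\sum_c\hat{\mathbb P}(A,\ c(\omega)=c)=\hat{\mathbb P}(A)$, and Step 2 has the same mean. Since $\mathbb E\,\hat{\mathbb P}(A)=\mathbb P(A)$, the estimator is unbiased.

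Write $y=\mathbb P(A^+)\ge\rho^n$ and $\hat y=\hat{\mathbb P}(A^+)$. Step 2 returns a value with probability at most $ne^{-\rho M}\le\rho^{2n}\le y^2$. It thus contributes at most $y^2$ to the second moment.

Otherwise the empirical model satisfies Assumption 2.1 with $1/M$ in place of $\rho$. Its parameters satisfy $\hat\lambda\le3\lambda$ and $\hat D\le27D$. By (12), the conditional second moment is

$$\hat{\mathbb E}\Big(|\mathcal C|\frac{d\hat{\mathbb P}}{d\mathbb Q_{c(\omega)}}(\omega)\,\mathbb 1(A)\Big)\le e^{205\hat D}\big(\hat y^2+\hat{\mathbb P}(A\setminus A^+)\big).$$

To bound $\mathbb E\hat y^2$, draw $\omega$ and $\omega'$ independently from $\hat{\mathbb P}$. Let $S$ be the set of components for which the same copy is selected. Each component lies in $S$ independently with probability $1/M$. Given $S$ alone, both outcomes have law $\mathbb P$, agree on $S$, and are otherwise independent.

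Since $X(\omega')\le X^S(\omega')$ and the latter is independent of $\omega$, (16) shows that both outcomes lie in $A^+$ with probability at most $\rho^{-|S|}y^2$. Hence

$$\mathbb E\hat y^2\le y^2\Big(1+\frac1{\rho M}\Big)^n\le ey^2.$$

This proves (14).

Computing $\mathbb Q_c$ and $c(\omega)$ takes $O(\lambda)$ rounds. A round evaluates each of the $nM$ copies $O(H)$ times, which gives the stated number of calls. All expectations factor into sums over the copies of single components.

Only the selection of $\theta(x)$ remains. The feasible set in (7) is a simplex. Along any chord of it, parametrized by $[0,1]$, the concave objective has second derivative at most $n(4L)^2$ in absolute value. With such a curvature bound $C_f$, the Frank–Wolfe method has error at most $2C_f/(k+2)$ after $k$ steps (Jaggi 2013, Theorem 1). So $O(nL^2)$ deterministic steps suffice. □

*Proof of Theorem 7.1.* It is enough to treat $d\le\mu n/1024$. For larger $d$, take the models with $\lfloor\mu n/1024\rfloor$ groups, split the groups further, and let the responses depend on the merged counts.

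*The models.* Put $a=\lfloor(\mu n/(2d))^{1/3}\rfloor\ge8$, $H=2a+2$ and $q=\mu/4$. Each group contains $a$ batches of $a^2$ components. The remaining $n'=n-da^3$ components form a reserve, which we add to group 1.

Every component fails at date 1 with probability $\rho=n^{-2}$. Each member of batch $j$ also tosses a fair coin. Unless it failed at date 1, it fails at date $2j$ on heads and at date $2j+1$ on tails.

For a count path $x$, let

$$\mathcal B(x)=\big\{(r,j):\ j\le a,\ \ x^r_{2j}\ge(j-1)a^2+a^2/2+4a\big\}.$$

This is a subset of the $b=da$ batches, and it grows with $x$. A surviving reserve component fails at date $H$ if a trigger is on and its own coin of bias $q$ shows heads. Otherwise it never fails.

In the null model, the trigger is on when $|\mathcal B(x)|\ge b/2$. In the model indexed by a set $S$ of batches, it is also on when $\mathcal B(x)\supset S$. All these models satisfy Assumption 2.1 and have the same noise distribution.

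The event $\xi_n$ occurs exactly when at least $m'=\lceil\mu n\rceil-da^3\ge\mu n/2$ reserve components fail. Their number is dominated by a $\operatorname{Bin}(n,q+\rho)$ variable, so $y_n$ is exponentially small in every model. Let

$$t(s)=\mathbb P\big(s+\operatorname{Bin}(n'-s,q)\ge m'\big).$$

Then $t(s)\le q^{-s}t(0)$ and $t(0)\ge q^n$.

*The null model.* Group $r$ has more than $a$ failures at date 1 with probability at most $(n\rho)^a=n^{-a}$. Otherwise, $(r,j)\in\mathcal B(X)$ requires at least $a^2/2+3a$ heads in that batch. By Hoeffding's inequality, this has probability at most $e^{-18}$. The groups evolve independently before date $H$, so for large $n$

$$\mathbb Ee^{10|\mathcal B(X)|}\le\big((1+e^{-8})^a+(e^{10}/n)^a\big)^d\le e^b.$$

Thus the trigger is on with probability at most $e^{-4b}$.

Let $s$ be the number of reserve failures at date 1. For large $n$, $\mathbb Eq^{-2s}\le4$. By Cauchy–Schwarz, the null probability satisfies

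$$y^{\rm null}\le t(0)\,\mathbb E\big(q^{-s}\,\mathbb 1(\text{trigger on})\big)+\mathbb P(s\ge\mu n/2)\le2t(0)e^{-2b}+2^nn^{-\mu n}\le3t(0)e^{-2b}.$$

*The other models.* Let $p=\inf_{l\ge8}\mathbb P\big(\operatorname{Bin}(l^2,\tfrac12)\ge l^2/2+4l\big)$. Each term is positive, and the terms have a positive limit by the central limit theorem. So $0<p\le e^{-32}$.

Use all sets $S$ of size $k=\lfloor b/\log(1/p)\rfloor$. Restricting to outcomes with no failure at date 1,

$$y^S\ge(1-\rho)^np^k\,t(0)\ge\tfrac12e^{-b}\,t(0).$$

For large $n$, this exceeds $4y^{\rm null}$.

*The number of calls.* Consider an algorithm that makes at most $Q$ calls, and choose $S$ uniformly at random. A call at $x$ has the same answer in model $S$ as in the null model unless $S\subset\mathcal B(x)$ and $|\mathcal B(x)|<b/2$. For each call in the null run, this has probability at most $2^{-k}$.

With common random numbers, the two runs therefore differ with probability at most $Q2^{-k}$. No output is acceptable in both models, so $Q2^{-k}\ge1/3$. Since $b\ge\frac12(\mu/2)^{1/3}d^{2/3}n^{1/3}$, the theorem follows. □

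For Remark 7.2, use one group with $b=\lfloor\mu n/2\rfloor$ batches of one component each, and $H=2b+2$. Read the bits $\mathbb 1(x_{2j}\ge j)$ for $j\le b$. Let the trigger be on only when these bits equal a hidden string, and never on in the null model. Then $y^{\rm null}\le2^nn^{-\mu n}$, while each other model has $y_n\ge2^{-b-1}q^n$. A call tests one string, so the same argument gives $Q\ge2^b/3$.

*Proof of Theorem 8.2.* For thresholds $e\in[0,\infty)^n$, let $X(e)$ be the resulting count path, with $V$ suppressed. The response to a path $x$ at time $t$ counts the components with $\Lambda^i_t(V_i,x)\ge e_i$.

If the response to $x$ dominates $x$, then $X(e)\ge x$. Indeed, both are right-continuous step functions, so otherwise there is a first time $t$ at which the inequality fails. Before $t$ we have $x\le X(e)$, so the response to $x$ at $t$ is at most $X_t(e)$, a contradiction. In particular, $X(e)$ is nonincreasing in $e$.

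Put $\zeta=(8B^2n)^2$, $l_*=\lceil\log_2(n+1)\rceil$ and $\eta=\zeta^{-(l_*+1)}$. Let $X^\eta$ be the path with thresholds $(E_i-\eta)^+$. Let $\xi^\eta$ be the event that its total count at $T$ is at least $\mu n$.

*A dominating discrete model.* Take $H=\lceil BT/\eta\rceil$ and mesh $u=T/H\le\eta/B$. For a discrete count path $x$, put $\bar x_t=x_{\lfloor t/u\rfloor}$, with $x_0=0$. Define

$$\tau^i\big((V_i,E_i),x\big)=\min\big\{1\le j\le H:\ \Lambda^i_{ju}(V_i,\bar x)\ge E_i-\eta\big\},$$

with $\min\emptyset=\infty$. This model satisfies Assumption 2.1 with $\rho=\eta/2$, and its parameter $\lambda$ is at most $K\lambda'$. Let $X^+$ be its count path and $\xi^+$ its tail event.

Sample the true path on the grid, $x_j=X_{ju}$. Then $\bar x\ge X(\cdot-u)$. On $\mathcal G$, (15) shows that the discrete response to $x$ dominates $x$. Hence $x\le X^+$ by Lemma A.1.

Conversely, with thresholds $(E_i-\eta)^+$, the continuous-time response to the step function $\bar X^+$ dominates $\bar X^+$. Hence $\bar X^+\le X^\eta$. We have shown that

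$$\xi_n\cap\mathcal G\subset\xi^+\subset\xi^\eta.$$

Apply Theorem 6.1 with $A=\xi_n$ and $A^+=\xi^+$. We have $\mathbb P(\xi_n\setminus\xi^+)\le\mathbb P(\mathcal G^c)\le y_n^2$. The theorem therefore follows once we prove

$$\mathbb P(\xi^\eta\cap\mathcal G)\le3(l_*+1)\,y_n. \tag{22}$$

*Proof of (22).* Put $\eta_l=\eta\zeta^l\le1$ for $0\le l\le l_*+1$, and let $N_l=\#\{i:E_i\le\eta_l\}$. Some $l\le l_*$ satisfies $N_{l+1}\le2N_l$, because otherwise $N_{l_*+1}\ge2^{l_*+1}-1>n$.

For $l\le l_*$ and a set $S$ of components, let $\mathcal E_{l,S}$ be the event that $S=\{i:E_i\le\eta_{l+1}\}$ and $N_{l+1}\le2N_l$. These events cover the sample space.

Fix $(l,S)$ and put $s=\eta_{l+1}/(2B)$. On $\mathcal E_{l,S}$, define new thresholds

$$e'_i=s/B\quad(i\in S),\qquad e'_i=E_i-\eta_{l+1}\quad(i\notin S).$$

Let $x_t=X^\eta_t\,\mathbb 1(t\ge s)$, so that $x\ge X^\eta(\cdot-s)$. We check that, on $\mathcal G$, the response to $x$ under $e'$ dominates $x$. By the first inequality in (15), all members of $S$ fail by time $s$. If $i\notin S$ has failed by time $t$ in $X^\eta$, the second inequality gives

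$$\Lambda^i_t(V_i,x)\ge E_i-\eta-Bs\ge e'_i.$$

Hence $X(e')\ge x$, and in particular $X_T(e')\ge X^\eta_T$.

Let $y_{l,S}$ be the tail probability when the thresholds in $S$ are fixed at $s/B$ and the others are standard exponential. By memorylessness, the $e'_i$ with $i\notin S$ are independent standard exponentials given $\mathcal E_{l,S}$, and are independent of $V$. Therefore, with $k=|S|$,

$$\mathbb P(\xi^\eta\cap\mathcal G\cap\mathcal E_{l,S})\le\mathbb P(\mathcal E_{l,S})\,y_{l,S}\le\big(2\eta_{l+1}\zeta^{-1/2}\big)^k\,y_{l,S}.$$

The last step uses that at least half of the thresholds in $S$ are at most $\eta_{l+1}/\zeta$.

On the other hand, $\mathbb P(E_i\le s/B)\ge\eta_{l+1}/(4B^2)$. Monotonicity in the thresholds gives $y_n\ge(\eta_{l+1}/(4B^2))^k\,y_{l,S}$. So the pair $(l,S)$ contributes at most $(8B^2\zeta^{-1/2})^ky_n=n^{-k}y_n$. Summing over $S$ gives at most $(1+1/n)^ny_n\le3y_n$, and summing over $l$ proves (22). □
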